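# The Sample Complexity of Robust Best-arm Identification in Linear Bandits with Convex Perturbation Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider robust best-arm identification with linear rewards in $\mathbb R^d$, where the adversary perturbs each of $K$ arms within a convex set. For such sets, the existing lower and upper bounds scale as $d$ and $d^2$. We close this gap for ellipsoids and, more generally, for the class of sets whose support function is the $k$-th root of a form of even degree $k$. Up to a factor $\log(K/\delta)$ and constants depending on $k$, the minimax number of samples needed to find an $\varepsilon$-optimal robust arm with confidence $1-\delta$ is
$$\Big(d^{\,2-\frac1{k-1}}+d^{\,2-\frac2k}\min\{K,d\}^{\frac1k}\Big)\,\varepsilon^{-2}.$$
For ellipsoids this is of order $d\sqrt{\min\{K,d\}}/\varepsilon^2$. The upper bound uses two batches of samples and evaluates the arms without locating their worst perturbations. The lower bound holds for all adaptive algorithms. Its proof controls the likelihood ratio of a spin-glass prior along the Gaussian posteriors that a learner can reach.

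## 1 Introduction

A design that is tuned in a simulator is rarely implemented exactly. It is therefore natural to rank designs by their reward under the worst implementation error. Wang, Vakili and Bogunovic [1] formalized this task for linear rewards as *robust best-arm identification* (RBAI). In each round the learner simulates one arm under a perturbation of its choice, and in the end it must name the arm with the best worst-case reward. The basic question is how many simulations this takes.

The analysis in [1] concerns finite perturbation sets. Let $\Delta$ be the smallest robust gap and $\mathcal Z$ the set of perturbed arms. The lower bound of [1] is at most of order $d\log(1/\delta)/\Delta^2$, and its worst-case upper bound is of order $d\log(|\mathcal Z|/\delta)/\Delta^2$. Implementation errors, however, usually range over a continuum, and the standard model in robust optimization is an ellipsoid [2]. Discretizing an ellipsoid makes $\log|\mathcal Z|$ at least of order $d$. The two bounds then differ by a factor of $d$, and the upper bound is no better than the cost of learning the entire reward function.

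We show that in general neither bound gives the right order. The minimax rate depends on the algebraic degree $k$ of the perturbation sets, and it grows polynomially in the number of arms. The table lists the coefficient of $\Delta^{-2}$, without logarithms.

| Perturbation sets | $K=2$ | $K\ge d$ |
|---|---|---|
| ellipsoids ($k=2$) | $d$ | $d^{3/2}$ |
| degree $4$ | $d^{5/3}$ | $d^{7/4}$ |
| degree $k$ | $d^{2-1/(k-1)}$ | $d^{2-1/k}$ |

**Related Work.** Experimental design for linear best-arm identification was developed in [3, 4]. Katz-Samuels et al. [5] replaced the union bound over arms by a Gaussian width, which still gives $d^2$ on a Euclidean ball. That order is necessary for finding a near-optimal point of the ball [6], and hence for finding a near-worst perturbation. Max-min identification has also been studied with unstructured rewards [7, 8] and with kernels [9].

The closest result to ours is due to Maiti, Xu and Jamieson [10]. They estimate $\|\theta\|_2$ to accuracy $\varepsilon$ from $O(d\log(1/\delta)/\varepsilon^2)$ adaptive measurements in the unit ball. This covers the upper bound for a bounded number of ellipsoids. Applied to each arm in turn, it costs order $Kd$.

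It is well known that polynomial functionals can be easier to estimate than the parameter itself [11, 12], and our static estimator is an unbiased estimator of this classical kind. The exponent $1-1/k$ also appears in the query complexity of $k$-fold Forrelation [13, 14, 15]. Those lower bounds concern coordinate queries, whereas our learner can measure in any direction. Our proof borrows the second-moment computation for spiked tensors [16], the view of a posterior as a stochastic localization process [17], and the Polchinski equation [18].

**Main contributions.** Theorem 1 gives a lower bound for adaptive algorithms, for every even $k$ and every $K\ge2$. Theorem 2 matches it with a static allocation when $K\ge d$, and Theorem 3 matches it for all $K$ with two batches, both up to a logarithmic factor. Proposition 1 shows that static allocations can be polynomially worse, already for ellipsoids. Corollary 2 gives a gap-dependent guarantee for exact identification, which is the criterion used in [1].

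## 2 Problem Statement

The learner knows a set $\mathcal X\subset\mathbb R^d$ of $K\ge2$ arms and a perturbation set $\mathcal Y(x)\subset\mathbb R^d$ for each arm. In round $n$ it selects $x_n\in\mathcal X$ and $y_n\in\mathcal Y(x_n)$, and observes
$$r_n=(x_n-y_n)^\top\theta+\eta_n .$$
The parameter $\theta\in\mathbb R^d$ is unknown and unrestricted. The noise variables are independent, centered and $1$-sub-Gaussian. In the lower bounds they are standard Gaussian.

**Definition 1 (Degree).** Let $k\ge 2$ be even. A nonempty compact convex set $\mathcal B=-\mathcal B$ has *degree $k$* if its support function $h(\theta)=\max_{z\in\mathcal B}z^\top\theta$ satisfies $h^k=p$ for a homogeneous polynomial $p$ of degree $k$, possibly zero. An instance has degree $k$ if every $\mathcal Y(x)$ is a translate of a set $\mathcal B_x$ of degree $k$.

The sets of degree $2$ are the centered ellipsoids, including degenerate ones. Every linear image of an $\ell_{k/(k-1)}$ ball has degree $k$. Every symmetric convex body can be approximated arbitrarily well by sets of finite degree [19].

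Write $x-\mathcal Y(x)=a_x+\mathcal B_x$, and let $h_x$ and $p_x$ be the support function and polynomial of $\mathcal B_x$. The robust value of $x$ is
$$V_x=\min_{y\in\mathcal Y(x)}(x-y)^\top\theta=a_x^\top\theta-h_x(\theta).$$
Its robust gap is $\Delta_x=\max_{x'}V_{x'}-V_x$. We write $\Delta_{\min}$ for the difference between the two largest robust values.

An algorithm is *$(\varepsilon,\delta)$-correct* if, for every $\theta$, it returns an arm with $\Delta_x\le\varepsilon$ with probability at least $1-\delta$. It is *static* if its sequence of queries does not depend on the rewards. Its number of rounds is denoted by $\tau$. Our bounds are stated in terms of
$$\Psi_k(d,K)=d^{\,2-\frac1{k-1}}+d^{\,2-\frac2k}\min\{K,d\}^{\frac1k}.$$
Throughout, $|\cdot|$ is the Euclidean norm. The positive constants $c,C,d_0$ depend only on $k$ and may change from line to line.

### 2.1 Lower Bound

**Theorem 1 (Adaptive Lower Bound).** Let $k\ge2$ be even, $d\ge d_0$ and $K\ge2$. There is an instance of degree $k$ with $K$ arms such that the following holds for every $\Delta>0$. Suppose that an algorithm returns the best robust arm with probability at least $3/4$ whenever $\Delta_{\min}\ge\Delta$ and $|\theta|\le C\Delta$. Then, for some such $\theta$,
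$$\mathbb E_\theta[\tau]\ \ge\ c\,\Psi_k(d,K)/\Delta^2 .$$

The proof is in Appendix A. One arm has a Euclidean ball as its perturbation set, and its competitors have balls deformed by random tensors of order $k$. Under an isotropic Gaussian prior, the first arm is best. For each competitor we construct a prior under which that competitor is best, and show that the learner cannot distinguish most of these priors from the isotropic one.

The two terms of $\Psi_k$ can be understood informally as follows. With $dM/\Delta^2$ samples, the learner resolves a fraction $\mu=M/d$ of the directions of $\theta$. The evidence available about one competitor is then of order $d\mu^{k-1}$, however the directions are chosen. Requiring this to be of order one gives the first term. To collect that evidence, the learner must also measure a direction specific to the competitor. Sharing $M$ directions among the competitors reduces the evidence by a factor $M/\min\{K,d\}$, which gives the second term.

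Since $k$ is arbitrary, Theorem 1 also shows that no bound $O(d^{2-\gamma}/\Delta^2)$ with $\gamma>0$ holds for all convex perturbation sets, even with two arms.

For static algorithms a stronger bound holds.

**Proposition 1.** For $k=2$ and static algorithms, Theorem 1 holds with $d\min\{K,\sqrt d\}$ in place of $\Psi_2(d,K)$.

With $K\approx\sqrt d$ ellipsoids, a static algorithm thus needs order $d^{3/2}/\Delta^2$ samples. We show next that order $d^{5/4}/\Delta^2$ suffices with adaptivity, up to logarithms.

## 3 Algorithms

Both algorithms estimate all $K$ robust values. Let $\mathcal S=\bigcup_x(\mathcal B_x\cup\{a_x\})$. For any $z\in\mathcal S$, at most two rounds give an observation of $z^\top\theta$ with $1$-sub-Gaussian noise. Indeed, $a_x$ can be queried directly, and for $z\in\mathcal B_x$ we take half the difference of the rewards of $a_x+z$ and $a_x-z$. We use the following standard consequence of optimal design, proved in Appendix B.

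**Lemma 1.** Let $\mathcal V\subseteq\mathcal S$ be compact with span of dimension $r$, and let $N\ge1$. There is a fixed design using at most $26rN$ rounds whose least-squares estimate $\hat\theta=\mathrm{LS}(\mathcal V,N)$ satisfies the following for every $\iota\ge1$.

1. For each $v\in\mathcal V$, $|v^\top(\hat\theta-\theta)|\le\sqrt{2\iota/N}$ with probability at least $1-2e^{-\iota}$.
2. $\sup_{v\in\mathcal V}|v^\top(\hat\theta-\theta)|\le4\sqrt{(r+\iota)/N}$ with probability at least $1-e^{-\iota}$.

Plugging $\hat\theta$ into $V_x$ and using part 2 requires $N$ of order $d/\varepsilon^2$, hence order $d^2/\varepsilon^2$ rounds. To work with a smaller $N$, we estimate $p_x(\theta)$ without bias.

Let $T_x$ be the symmetric $k$-linear form with $T_x(\theta,\dots,\theta)=p_x(\theta)$. The polarization identity
$$T_x(v_1,\dots,v_k)=\frac1{2^kk!}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\,p_x\Big(\sum_is_iv_i\Big)$$
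and homogeneity give $|T_x(v_1,\dots,v_k)|\le\frac{k^k}{k!}\prod_ih_x(v_i)$. Since $\mathcal B_x$ is closed and convex, it follows that
$$T_x(v_1,\dots,v_{k-1},\cdot)\ \in\ \frac{k^k}{k!}\prod_{i<k}h_x(v_i)\cdot\mathcal B_x . \tag{1}$$
Thus every such contraction of $T_x$ is a multiple of a vector that the learner can measure.

Given $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $1\le D\le d$, set
$$\iota=\log\frac{8kK}{\delta},\qquad N_D=\frac{C}{\varepsilon^2}\Big(\iota+(\iota d^{k-2})^{\frac1{k-1}}+(\iota Dd^{k-2})^{\frac1k}\Big), \tag{2}$$
where $C$ is a sufficiently large constant.

### 3.1 Robust Static Allocation Algorithm

The static algorithm computes $k$ independent estimates $\hat\theta_i=\mathrm{LS}(\mathcal S,N_d)$ and outputs
$$\hat V_x=a_x^\top\hat\theta_1-\max\{T_x(\hat\theta_1,\dots,\hat\theta_k),0\}^{1/k}. \tag{3}$$

**Theorem 2.** On every instance of degree $k$ and for every $\theta$, the static algorithm satisfies $\max_x|\hat V_x-V_x|\le\varepsilon$ with probability at least $1-\delta$. It uses at most $C(d\iota+d^{2-1/k}\iota^{1/k})/\varepsilon^2$ rounds.

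### 3.2 Robust Adaptive Allocation Algorithm

Once $\hat\theta_1,\dots,\hat\theta_{k-1}$ are known, (3) depends on $\hat\theta_k$ through only $K$ linear functionals. By (1), each can be measured directly. The second batch is spent on these functionals alone.

> **Algorithm 1: Two-batch robust evaluation**
>
> **Input:** an instance of degree $k$, accuracy $\varepsilon$, confidence $\delta$.
> 1. Set $D=\min\{K,d\}$ and $N=N_D$.
> 2. Compute independent estimates $\hat\theta_i=\mathrm{LS}(\mathcal S,N)$ for $i=1,\dots,k-1$.
> 3. For each $x$, choose $z_x\in\mathcal B_x$ with $T_x(\hat\theta_1,\dots,\hat\theta_{k-1},\cdot)=\frac{k^k}{k!}\prod_{i<k}h_x(\hat\theta_i)\,z_x$.
> 4. Compute $\hat\theta_k=\mathrm{LS}(\{z_x:x\in\mathcal X\},\,Nd/D)$ from fresh samples.
> 5. **Return** the estimates (3).

**Theorem 3.** On every instance of degree $k$ and for every $\theta$, Algorithm 1 satisfies $\max_x|\hat V_x-V_x|\le\varepsilon$ with probability at least $1-\delta$. Its number of rounds is at most
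$$\frac C{\varepsilon^2}\Big(d\iota+d^{\,2-\frac1{k-1}}\iota^{\frac1{k-1}}+d^{\,2-\frac2k}\big(\iota\min\{K,d\}\big)^{\frac1k}\Big)\ \le\ \frac{C'\,\Psi_k(d,K)\log(K/\delta)}{\varepsilon^2},$$
where $C'$ also depends only on $k$.

Both theorems are proved in Appendix C. They extend to perturbation sets that are finite unions of translates of degree-$k$ sets. One evaluates each piece and takes minima, with $K$ counting the pieces.

Running Algorithm 1 at accuracy $\varepsilon/2$ and returning a maximizer of $\hat V_x$ is $(\varepsilon,\delta)$-correct. Together with Theorem 1 at $\Delta=2\varepsilon$, this gives our main conclusion.

**Corollary 1 (Minimax Sample Complexity).** Let $k\ge 2$ be even, $d\ge d_0$, $K\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/4]$. Under standard Gaussian noise,
$$c\,\frac{\Psi_k(d,K)}{\varepsilon^2}\ \le\ \sup_{\text{instances}}\ \inf_{\text{algorithms}}\ \sup_\theta\ \mathbb E_\theta[\tau]\ \le\ C\,\frac{\Psi_k(d,K)}{\varepsilon^2}\log\frac K\delta .$$
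The first supremum is over instances of degree $k$ with $K$ arms in $\mathbb R^d$, and the infimum is over $(\varepsilon,\delta)$-correct algorithms.

For exact identification we use phased elimination, as in [1, 4]. In phase $t=1,2,\dots$, run Algorithm 1 on the surviving arms with accuracy $2^{-t}$ and confidence $\delta/(2t^2)$. Discard each arm whose estimate is more than $2^{1-t}$ below the largest estimate. Stop when one arm remains.

**Corollary 2.** Suppose $0<\Delta_{\min}\le1$, and let $\bar t=\lfloor\log_2(8/\Delta_{\min})\rfloor$. Put $K_1=K$ and $K_t=\#\{x:\Delta_x\le2^{3-t}\}$ for $t\ge2$. With probability at least $1-\delta$, this procedure returns the best robust arm and
$$\tau\ \le\ C\log\frac{K\bar t}\delta\ \sum_{t=1}^{\bar t}4^t\,\Psi_k(d,K_t).$$

The sum is at most $C\Psi_k(d,K)/\Delta_{\min}^2$. Hence the rate of Theorem 1 is attained, up to the logarithm, without knowledge of the gaps.

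## 4 Conclusions

For every fixed even degree of the perturbation sets, we determined the minimax sample complexity of RBAI up to one logarithmic factor. With polynomially many arms, robustness can be assessed with polynomially fewer samples than are needed to learn the reward function. The saving vanishes as the degree grows.

Our lower bounds are for the worst instance of each degree, and particular sets can be easier. A characterization for each fixed family of sets remains open, as do the exact logarithmic factor and the dependence of the constants on $k$.

## A Lower Bound Proofs

For a multilinear map between Euclidean spaces, $\|\cdot\|$ denotes the supremum of its norm over unit arguments. For a symmetric map, Banach's theorem [20] states that this supremum is unchanged if all arguments are required to be equal. The vector-valued case follows from the scalar one by taking inner products.

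The construction has a parameter $\beta\in(0,1)$, which is taken sufficiently small depending on $k$. The constants $c,C$ below do not depend on $\beta$. The dimension is large depending on $k$ and $\beta$.

Fix an integer $1\le L\le d$ and a number $M$ with $d^{1-2/k}\le M\le d^{1-1/k}$. Set
$$\mu=M/d,\qquad \Lambda=\beta d\mu^{k/2},\qquad J=2k .$$
Since $d\mu^k\le1$, we have
$$\Lambda\le\beta\sqrt d,\qquad \sqrt L\,\beta d\mu^{j/2}\le\Lambda\quad\text{for } j\ge J. \tag{4}$$

### A.1 The Priors

Let $G_1,\dots,G_L\in(\mathbb R^d)^{\otimes k}$ have independent standard Gaussian entries. By a net argument, there is $C_0=C_0(k)\ge1$ such that each $G_x$ lies in the convex set $\mathcal G=\{G:\|G\|\le C_0\sqrt d\}$ with probability at least $1-e^{-d}$.

Let $\pi_0=\mathcal N(0,I)$. For $1\le x\le L$ and $G_x\in\mathcal G$, define $\pi_x$ as follows.

- If $k=2$, let $A_x=(G_x+G_x^\top)/(2\sqrt d)$ and $\pi_x=\mathcal N(0,I+\beta A_x)$.
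- If $k\ge4$, let $d\pi_x/d\pi_0$ be proportional to $\exp H_{G_x}$, where
$$H_G(\theta)=\beta\sqrt d\,\langle G,\varphi(\theta)^{\otimes k}\rangle-\tfrac12\beta^2d\,|\varphi(\theta)|^{2k},\qquad\varphi(\theta)=\frac{\theta}{\sqrt{d+|\theta|^2}} .$$

All these priors are invariant under $\theta\mapsto-\theta$.

A *state* is a pair $(m,W)$ with $m\in\mathbb R^d$ and $0\preceq W\preceq I$. Define
$$u_x(m,W)=\log\mathbb E_{\theta\sim\mathcal N(m,I-W)}\Big[\frac{d\pi_x}{d\pi_0}(\theta)\Big],\qquad\mathbf u=(u_1,\dots,u_L).$$
The symbol $\nabla$ always refers to the variable $m$. We have $u_x(0,0)=0$ and $\nabla u_x(0,0)=0$. By the heat equation, the derivative in $W$ along a symmetric matrix $E$ is
$$\partial_Wu_x[E]=-\tfrac12\operatorname{tr}(E\nabla^2u_x)-\tfrac12\nabla u_x^\top E\,\nabla u_x . \tag{5}$$

Finally, put $b=2^{-k/2}\beta$ and $g_x(\theta)=d^{-1/2}\langle G_x,(\theta/|\theta|)^{\otimes k}\rangle$. For $0\le x\le L$, define
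$$\Theta_x=\Big\{\theta:\ \tfrac12\sqrt d\le|\theta|\le2\sqrt d,\ \ \big|g_y(\theta)-b\mathbf 1\{y=x\}\big|\le\tfrac b4\ \text{ for all }1\le y\le L\Big\}.$$

**Lemma 2.** With probability tending to one as $d\to\infty$, uniformly in $L$ and $M$, all $G_x$ lie in $\mathcal G$ and the following hold.

(a) $\|\nabla^ju_x(m,W)\|\le C\beta d^{1-j/2}$ for every $x$, every state, and $2\le j\le J+2$.

(b) $\|\nabla^j\mathbf u(0,0)\|\le C\Lambda M^{-j/2}$ for $1\le j\le J$.

(c) $\pi_x(\Theta_x)\ge0.99$ for $0\le x\le L$.

*Proof for $k=2$.* The density $d\pi_x/d\pi_0$ is proportional to $\exp(\theta^\top Q\theta/2)$, where $Q=I-(I+\beta A_x)^{-1}$ has norm at most $C\beta$. So $u_x$ is quadratic in $m$, with Hessian $Q(I-(I-W)Q)^{-1}$. This proves (a).

At $W=0$ the Hessian equals $\beta A_x$. The $L\times d\times d$ Gaussian array $(G_x)_x$ has norm at most $C\sqrt d$ with probability tending to one. Hence $\|\nabla^2\mathbf u(0,0)\|\le C\beta=C\Lambda/M$. The other derivatives vanish at $(0,0)$, which proves (b).

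With probability tending to one, $|\operatorname{tr}A_y|\le\sqrt d$ and $|\operatorname{tr}(A_xA_y)-\frac d2\mathbf 1\{x=y\}|\le\sqrt d$ for all $x,y$. Under $\pi_x$, the means of $\theta^\top A_y\theta/d$ and $|\theta|^2/d$ are then $b\mathbf 1\{x=y\}+o(1)$ and $1+o(1)$. These Gaussian quadratic forms have matrices of bounded operator norm, so any fixed deviation has probability exponentially small in $d$. A union bound over $y$ proves (c).

*Proof for $k\ge4$.* In this case $M\ge\sqrt d$.

**Step 1: proof of (a).** The directional derivatives of $y\mapsto y/\sqrt{1+|y|^2}$ of any fixed order are bounded independently of $d$, because it suffices to compute them in a plane. For $G\in\mathcal G$, the Leibniz rule therefore gives $\|\nabla^jH_G\|\le C\beta d^{1-j/2}$ for $j\le J+2$.

Fix $\Sigma=I-W$. For $t\in[0,1]$, let $v(t,m)=\log\mathbb E_{\theta\sim\mathcal N(m,t\Sigma)}e^{H_G(\theta)}$. For fixed $d$, this function has bounded derivatives of every order in $m$. For a unit vector $e$, the function $w=\partial_e^jv$ satisfies
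$$\partial_tw=\tfrac12\operatorname{tr}(\Sigma\nabla^2w)+\nabla v^\top\Sigma\nabla w+\tfrac12\sum_{i=1}^{j-1}\binom ji(\nabla\partial_e^iv)^\top\Sigma\,\nabla\partial_e^{j-i}v .$$
Let $\alpha(t)=\max_{2\le j\le J+2}d^{j/2-1}\sup_m\|\nabla^jv(t,m)\|$. Each product in the sum involves two derivatives of orders between $2$ and $j$, and is at most $\alpha(t)^2d^{1-j/2}$ in absolute value. The maximum principle gives
$$\alpha(t)\le\alpha(0)+2^{J+1}\int_0^t\alpha(s)^2\,ds .$$
Since $\alpha(0)\le C\beta$, for small $\beta$ we obtain $\alpha(1)\le2\alpha(0)$. This proves (a) for every $G_x\in\mathcal G$.

**Step 2: a Lipschitz bound in $G$.** Fix $m$ with $|m|^2\le M$, and let
$$f_G(m)=\log\mathbb E_{\theta\sim\mathcal N(m,I)}e^{H_G(\theta)},$$
so that $u_x(m,0)=f_{G_x}(m)-f_{G_x}(0)$. Let $\nu$ be the probability measure proportional to $e^{H_G}\mathcal N(m,I)$. Its log moment generating function is
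$$s\mapsto s^\top m+|s|^2/2+f_G(m+s)-f_G(m).$$
Suppose $G\in\mathcal G$. Step 1 gives $\|\nabla^2f_G\|\le1$, and $\nabla f_G(0)=0$ by symmetry. So $\nu$ has a mean of norm at most $2\sqrt M$ and is $\sqrt2$-sub-Gaussian about it.

Let $\theta,\theta'\sim\nu$ be independent. Splitting off the mean gives $\mathbb E\langle\theta,\theta'\rangle^k\le C(M+\sqrt d)^k\le CM^k$. Consequently the gradient of $f_G(m)$ with respect to $G$ has squared Euclidean norm
$$\beta^2d\,\mathbb E\langle\varphi(\theta),\varphi(\theta')\rangle^k\le\beta^2d^{1-k}\,\mathbb E\langle\theta,\theta'\rangle^k\le C\Lambda^2/d .$$
Since $\mathcal G$ is convex, $G\mapsto f_G(m)$ is $C\Lambda/\sqrt d$-Lipschitz on $\mathcal G$. Let $\tilde f$ be an extension to all tensors with the same Lipschitz constant.

**Step 3: the median.** Let $Z=e^{f_G(m)}$, with $G$ standard Gaussian. Then $\mathbb EZ=1$ and $\mathbb EZ^2=\mathbb E\exp(\beta^2dR^k)$. Here $R=|\langle\varphi(\theta),\varphi(\theta')\rangle|$, and now $\theta,\theta'\sim\mathcal N(m,I)$ are independent.

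We have $R\le\mu+R_0$, where $R_0=\min\{1,\,|\langle\theta,\theta'\rangle-|m|^2|/d\}$. Bernstein's inequality gives $\mathbb P(R_0>s)\le Ce^{-cds^2}$ for all $s\ge0$. Since $\mu\ge d^{-1/2}$, this implies $\mathbb ER^{2k}\le C\mu^{2k}$. Also $dR^k\le2^k(1+dR_0^2)$, so $\mathbb E\exp(2\beta^2dR^k)\le C$ for small $\beta$.

By $e^s-1\le se^s$ and the Cauchy–Schwarz inequality,
$$\operatorname{Var}Z\le C\beta^2d\mu^k=C\Lambda^2/d\le C\beta^2 .$$
By Chebyshev's inequality, $|f_G(m)|\le C\Lambda/\sqrt d$ with probability at least $3/4$. Since $\tilde f$ agrees with $f_G(m)$ on $\mathcal G$, the median of $\tilde f$ obeys the same bound. Gaussian concentration for Lipschitz functions now gives
$$\mathbb E\exp\big(d\,\tilde f(G)^2/(C\Lambda^2)\big)\le2 . \tag{6}$$

**Step 4: proof of (b).** Let $\mathcal U$ be a $1/(2J)$-net of the unit sphere with at most $(1+4J)^d$ elements. The $G_x$ are independent and $L\le d$. So (6), Markov's inequality and a union bound show that, with probability tending to one,
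$$\sum_xf_{G_x}\big(\tfrac iJ\sqrt M\,e\big)^2\le C\Lambda^2\qquad\text{for all }e\in\mathcal U,\ 0\le i\le J. \tag{7}$$

For $e\in\mathcal U$, consider the $\mathbb R^L$-valued function $t\mapsto(f_{G_x}(t\sqrt Me))_x$ on $[0,1]$. By (a) and (4), it differs from its Taylor polynomial of degree $J$ at zero by at most $C\sqrt L\beta d\mu^{(J+1)/2}\le C\Lambda$. By (7), that polynomial has norm at most $C\Lambda$ at $J+1$ equally spaced points. Lagrange interpolation bounds its coefficients, so
$$|\partial_e^j\mathbf u(0,0)|\le C\Lambda M^{-j/2}\qquad\text{for }e\in\mathcal U,\ 1\le j\le J.$$
Replacing an arbitrary unit vector by its nearest net point changes $\partial_e^j\mathbf u(0,0)$ by at most $\frac12\|\nabla^j\mathbf u(0,0)\|$. This proves (b).

**Step 5: proof of (c).** For fixed $\theta\ne0$, the variables $g_y(\theta)$ are independent with law $\mathcal N(0,1/d)$. Hence $\mathbb E\,\pi_0(\Theta_0^c)\le e^{-c_\beta d}$ for some $c_\beta>0$ depending on $k$ and $\beta$.

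Now let $x\ge1$. For fixed $\theta$, weighting the law of $G_x$ by $e^{H_{G_x}(\theta)}$ shifts $G_x$ by $\beta\sqrt d\,\varphi(\theta)^{\otimes k}$. This shifts $g_x(\theta)$ by $\beta|\varphi(\theta)|^k$, which is within $b/8$ of $b$ except on a set of exponentially small $\pi_0$-measure. After decreasing $c_\beta$, we get
$$\mathbb E\int_{\Theta_x^c}e^{H_{G_x}}\,d\pi_0\le e^{-c_\beta d}.$$
By (7) and (4), the normalizing constant $e^{f_{G_x}(0)}$ of $\pi_x$ is at least $e^{-C\sqrt d}$. Markov's inequality and a union bound over $x$ prove (c). ∎

### A.2 The Likelihood Ratio at Reachable States

Fix tensors for which the conclusions of Lemma 2 hold. The learner knows these tensors, so we need bounds that hold at all the states it might reach. Call a state *admissible* if $|m|^2\le100M$ and $\operatorname{tr}W\le M$. The next lemma transports the bound (b) from the origin to every admissible state, without a union bound over $W$.

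**Lemma 3.** At every admissible state:

(i) $\sum_x|u_x(m,W)|\le C(\sqrt L\,\Lambda+\Lambda^2)$.

(ii) If $L=1$, then $\|\nabla^2u_1(m,W)\|\le C\Lambda/M$.

*Proof.* Write $W=\sum_lw_lv_lv_l^\top$ with orthonormal $v_l$, so that $w_l\ge0$ and $\sum_lw_l\le M$. Given unit vectors $e_1,\dots,e_j$ and $F\subseteq[j]$, let $\partial_F=\prod_{i\in F}\partial_{e_i}$. We evaluate all derivatives along the path $(tm,tW)$, $t\in[0,1]$. By (5),
$$\frac d{dt}\partial_{[j]}u_x=m^\top\nabla\partial_{[j]}u_x-\frac12\sum_lw_l\,\partial_{v_l}^2\partial_{[j]}u_x-\frac12\sum_{F\subseteq[j]}(\nabla\partial_Fu_x)^\top W\,\nabla\partial_{F^c}u_x . \tag{8}$$

Fix a matrix $S$ with $W\preceq S\preceq I$. For $0\le j\le J+1$, define
$$q_j(t)=M^{j/2}\sup_{e_1,\dots,e_j}\Big(\sum_x|S^{1/2}\nabla\partial_{[j]}u_x|^2\Big)^{1/2}.$$
Apply (8) with one further derivative to obtain the equation for $\nabla\partial_{[j]}u_x$. After multiplication by $M^{j/2}$, its first two terms have size at most $10q_{j+1}$ and $q_{j+2}/2$ in the seminorm above. Its last term is $-\sum_F(\nabla^2\partial_Fu_x)W\nabla\partial_{F^c}u_x$. By (a), $M\le d$ and $W^2\preceq S\preceq I$,
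$$\big|S^{1/2}(\nabla^2\partial_Fu_x)W\nabla\partial_{F^c}u_x\big|\le CM^{-|F|/2}\,\big|S^{1/2}\nabla\partial_{F^c}u_x\big| .$$
Therefore
$$q_j(t)\le q_j(0)+C\int_0^t\sum_{i\le j+2}q_i(s)\,ds\qquad(0\le j<J).$$
For the two highest orders, (a) and (4) give $q_J,q_{J+1}\le C\Lambda/\sqrt M$ directly. Grönwall's inequality yields
$$\max_{j\le J+1}\ \sup_{t\le1}q_j(t)\le C\Big(\max_{j<J}q_j(0)+\Lambda/\sqrt M\Big). \tag{9}$$

For (ii), take $S=I$. When $L=1$, (b) gives $q_j(0)\le C\Lambda/\sqrt M$ for $j<J$. Since $q_1(1)=\sqrt M\,\|\nabla^2u_1(m,W)\|$, the claim follows from (9).

For (i), take $S=W$. By (b), at the origin and for $j<J$,
$$\sum_x|W^{1/2}\nabla\partial_{[j]}u_x|^2=\sum_lw_l\sum_x(\partial_{v_l}\partial_{[j]}u_x)^2\le C\Lambda^2M^{-j}.$$
As $M\ge1$, (9) gives $q_j(t)\le C\Lambda$ for all $j\le J+1$.

Now define $\rho_j(t)=M^{j/2}\sup_{e_1,\dots,e_j}\sum_x|\partial_{[j]}u_x|$. Sum the absolute value of (8) over $x$. By the Cauchy–Schwarz inequality, the last term contributes at most $\frac12\sum_Fq_{|F|}q_{j-|F|}\le C\Lambda^2$. Hence
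$$\rho_j(t)\le\rho_j(0)+C\int_0^t\big(\rho_{j+1}(s)+\rho_{j+2}(s)+\Lambda^2\big)\,ds\qquad(0\le j\le J).$$
Here $\rho_0(0)=0$, and $\rho_j(0)\le C\sqrt L\Lambda$ for $1\le j\le J$ by (b). Moreover $\rho_{J+1},\rho_{J+2}\le C\sqrt L\Lambda$ along the whole path, by (a) and (4). Downward induction on $j$ gives $\rho_0(1)\le C(\sqrt L\Lambda+\Lambda^2)$, which is (i). ∎

### A.3 Indistinguishability under Adaptive Sampling

Consider any adaptive strategy that observes $z_i^\top\theta+\eta_i$ for $i=1,\dots,n$, with standard Gaussian noise, and suppose that $\sum_i|z_i|^2\le M$ always. Let $\mathbb P_x$ be the law of its transcript, including its internal randomness, when $\theta\sim\pi_x$.

**Lemma 4.** Suppose that either

1. $M=d^{1-2/k}L^{1/k}$, or
2. $L=1$ and $M=d^{1-1/(k-1)}$.

Then $\frac1L\sum_{x=1}^L\mathrm{TV}(\mathbb P_0,\mathbb P_x)\le0.01+C\beta$.

*Proof.* Both values of $M$ lie in the permitted range. Under $\pi_0$, the posterior after $t$ observations is $\mathcal N(m_t,\Sigma_t)$ with $\Sigma_t=(I+\sum_{i\le t}z_iz_i^\top)^{-1}$. Put $W_t=I-\Sigma_t$. Then $\operatorname{tr}W_t\le M$, and $m_t$ is a martingale with $\mathbb E_0|m_t|^2=\mathbb E_0\operatorname{tr}W_t\le M$. By Bayes' rule, the likelihood ratio $d\mathbb P_x/d\mathbb P_0$ at time $t$ is $\exp u_x(m_t,W_t)$.

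**Case 1.** Here $\Lambda^2=\beta^2L$. We have
$$\mathrm{TV}(\mathbb P_0,\mathbb P_x)=\mathbb E_0\big(1-e^{u_x(m_n,W_n)}\big)_+\le\mathbb E_0\min\{1,|u_x(m_n,W_n)|\}.$$
The final state is admissible with $\mathbb P_0$-probability at least $0.99$. Averaging over $x$ and applying Lemma 3(i) proves the claim.

**Case 2.** Here $\Lambda^2/M=\beta^2$. Embed the experiment in continuous time. Put $z_t=z_i$ for $t\in(i-1,i]$, and observe a Brownian motion with drift $z_t^\top\theta$. Its unit increments are the original observations. The formulas above remain valid with integrals in place of sums, and
$$dm_t=\Sigma_tz_t\,dB^0_t,\qquad dW_t=\Sigma_tz_tz_t^\top\Sigma_t\,dt,$$
where the innovation process $B^0$ is a Brownian motion under $\mathbb P_0$.

Let $\sigma$ be the smaller of $n$ and the first time at which $|m_t|^2=100M$. Doob's inequality gives $\mathbb P_0(\sigma<n)\le0.01$. Up to time $\sigma$ the state is admissible, so all integrands below are bounded.

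Put $\psi_t=\nabla u_1(m_t,W_t)$ and $\ell_t=z_t^\top\Sigma_t\psi_t$. By Itô's formula and (5), the likelihood ratio is the stochastic exponential of $\int\ell_t\,dB_t^0$. By Girsanov's theorem, $dB^1_t=dB^0_t-\ell_t\,dt$ defines a $\mathbb P_1$-Brownian motion up to $\sigma$. The laws stopped at $\sigma$ satisfy
$$\mathrm{KL}(\mathbb P_1^\sigma\,\|\,\mathbb P_0^\sigma)=\tfrac12\,\mathbb E_1\int_0^\sigma\ell_t^2\,dt .$$

In Itô's formula for $\psi_t$, the third derivatives cancel by (5). What remains is
$$d\psi_t=(\nabla^2u_1)\,\Sigma_tz_t\,dB_t^1 .$$
Since $d\Sigma_t=-dW_t$, it follows that
$$d(\psi_t^\top\Sigma_t\psi_t)=\Big(\big|\Sigma_t^{1/2}(\nabla^2u_1)\Sigma_tz_t\big|^2-\ell_t^2\Big)dt+2\psi_t^\top\Sigma_t\,d\psi_t .$$
The process $\psi_t^\top\Sigma_t\psi_t$ starts at zero and is nonnegative. Taking expectations and using Lemma 3(ii), we obtain
$$\mathbb E_1\int_0^\sigma\ell_t^2\,dt\le\mathbb E_1\int_0^\sigma\|\nabla^2u_1\|^2|z_t|^2\,dt\le C\Lambda^2/M=C\beta^2 .$$
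For any event $\mathcal E$, the event $\mathcal E\cap\{\sigma=n\}$ is determined at time $\sigma$. Pinsker's inequality therefore gives $\mathbb P_0(\mathcal E)\le\mathbb P_1(\mathcal E)+C\beta+0.01$. ∎

### A.4 Proof of Theorem 1

Fix $\beta$ small enough for the preceding lemmas and so that the bound in Lemma 4 is at most $0.1$. From now on, constants may depend on this choice, and hence still only on $k$.

Use Case 1 with $L=\min\{K-1,d\}$, or Case 2, whichever has the larger $M$. Then $dM\ge c\Psi_k(d,K)$.

**The instance.** Label the arms $0,\dots,K-1$, and let $\kappa=1/(2kC_0)$. Define
$$p_0(\theta)=(1-\kappa b/2)|\theta|^k,\qquad p_x(\theta)=|\theta|^k-\kappa d^{-1/2}\langle G_x,\theta^{\otimes k}\rangle\quad(1\le x\le L),$$
and $p_x(\theta)=|\theta|^k$ for any remaining arms.

The Hessian of $|\theta|^k$ is at least $k|\theta|^{k-2}I$. The Hessian of the tensor term has norm at most $\kappa C_0k(k-1)|\theta|^{k-2}\le\frac k2|\theta|^{k-2}$. So every $p_x$ is convex and even, and it lies between $\frac12|\theta|^k$ and $2|\theta|^k$.

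Hence $h_x=p_x^{1/k}$ is the gauge of the symmetric convex body $\{p_x\le1\}$. It is therefore the support function of the polar body $\mathcal B_x$, which lies in the ball of radius $2$. Choose distinct vectors for the arms and set $\mathcal Y(x)=x+\mathcal B_x$. This is an instance of degree $k$ with all $a_x=0$.

**The gaps.** On $\Theta_0$, every arm $y\ne0$ has $p_y\ge(1-\kappa b/4)|\theta|^k$. On $\Theta_x$ with $x\ge1$, we have $p_x\le(1-3\kappa b/4)|\theta|^k$, while every other arm has $p_y\ge(1-\kappa b/2)|\theta|^k$. The derivative of $s^{1/k}$ is at least $1/k$ on $(0,1]$. Thus, for each $0\le x\le L$, arm $x$ is best on $\Theta_x$ with gap at least $c_1\sqrt d$, where $c_1=\kappa b/(8k)$.

Let $\omega=\Delta/(c_1\sqrt d)$, and take $\omega\theta$ as the true parameter. For $\theta\in\bigcup_x\Theta_x$, it satisfies $\Delta_{\min}\ge\Delta$ and $|\omega\theta|\le2\Delta/c_1$. Each round measures $\theta$ along a vector of norm at most $2\omega$. Lemma 4 therefore applies to the first $n=\lfloor M/(4\omega^2)\rfloor$ rounds, with $z_i=0$ after the algorithm stops.

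**Conclusion.** Let $\mathcal E$ be the event that the algorithm stops by round $n$ and returns arm $0$. By correctness and Lemma 2(c), $\mathbb P_x(\mathcal E)\le0.26$ for all $1\le x\le L$. Lemma 4 then gives $\mathbb P_0(\mathcal E)\le0.36$.

Under $\pi_0$, the probability that $\theta\in\Theta_0$ and arm $0$ is eventually returned is at least $0.74$. So $\theta\in\Theta_0$ and $\tau>n$ with probability at least $0.38$. For some $\theta\in\Theta_0$, it follows that
$$\mathbb E_{\omega\theta}[\tau]\ge\frac{n+1}3\ge\frac{c_1^2\,dM}{12\Delta^2}\ge\frac{c\,\Psi_k(d,K)}{\Delta^2}.\qquad∎$$

### A.5 Proof of Proposition 1

Take $k=2$, $L=\min\{K-1,d\}$ and $M=\min\{L,\lfloor\sqrt d\rfloor\}$. It suffices to prove the conclusion of Lemma 4 for static strategies, since Appendix A.4 then gives the lower bound $cdM/\Delta^2$.

Consider the bilinear map $(U,U')\mapsto(U^\top G_xU')_{x\le L}$ on $d\times M$ matrices of operator norm at most one. For a fixed pair, its value is the image of a standard Gaussian vector under a contraction into $\mathbb R^{LM^2}$. Each argument has a $1/4$-net of size $9^{dM}$, and the supremum of the norm of the map is at most twice its maximum over the nets. By Gaussian concentration, with probability tending to one,
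$$\sum_x\|PA_xP'\|_F^2\le C(LM^2+dM)/d \tag{10}$$
for all orthogonal projections $P,P'$ of rank at most $M$. Choose tensors that satisfy both Lemma 2 and (10).

Condition on the static design. After whitening with respect to $\mathbb P_0$, the observations have covariance $I+\beta OA_xO^\top$ under $\mathbb P_x$, where $O^\top O=W_n$. The formula for the divergence between Gaussians gives
$$\mathrm{KL}(\mathbb P_x\,\|\,\mathbb P_0)\le C\beta^2\operatorname{tr}(W_nA_xW_nA_x).$$
The matrix $W_n$ is a convex combination of projections of rank at most $M$. By (10), the average of these divergences is at most $C\beta^2(M^2/d+M/L)\le C\beta^2$. Pinsker's inequality completes the proof. ∎

## B Proof of Lemma 1

Work in the span of $\mathcal V$, and assume $r\ge1$. By the Kiefer–Wolfowitz theorem [21], there is a finitely supported distribution $\lambda$ on $\mathcal V$ such that $A_\lambda=\sum_v\lambda_vvv^\top$ satisfies $v^\top A_\lambda^{-1}v\le r$ on $\mathcal V$, with equality on the support of $\lambda$.

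By [22], there are nonnegative weights $s_v$ on at most $4r$ of these support points such that
$$A_\lambda\preceq\sum_vs_vvv^\top\preceq9A_\lambda .$$
Taking the trace against $A_\lambda^{-1}$ gives $\sum_vs_v\le9$.

Measure each such $v$ exactly $\lceil rNs_v\rceil$ times. This takes at most $13rN$ measurements, hence at most $26rN$ rounds. The resulting Gram matrix $A$ satisfies $v^\top A^{-1}v\le1/N$ on $\mathcal V$.

The vector $\zeta=A^{1/2}(\hat\theta-\theta)$ is $1$-sub-Gaussian in every direction, which proves part 1. A union bound over a $1/2$-net of the sphere, of size $5^r$, gives $|\zeta|\le4\sqrt{r+\iota}$ with probability at least $1-e^{-\iota}$. This proves part 2. ∎

## C Proof of Static and Adaptive Allocation Complexity

We prove Theorems 2 and 3 together. Let $D=d$ for the static algorithm and $D=\min\{K,d\}$ for Algorithm 1. Put $N=N_D$ and $N'=Nd/D\ge N$.

The last estimate uses precision $N'$ on a span of dimension at most $D$. By Lemma 1, either algorithm therefore uses at most $26kdN$ rounds. Substituting (2) gives the stated counts. When $D=d$, the middle term of (2) is at most the larger of the other two.

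For the accuracy, let $\xi_i=\hat\theta_i-\theta$ and $E=4\sqrt{(d+\iota)/N}$. By part 2 of Lemma 1, $h_x(\xi_i)\le E$ for all $x$ and all $i<k$, except with probability $(k-1)e^{-\iota}$.

Fix $x$, and write $h=h_x(\theta)$ and $\hat p=T_x(\hat\theta_1,\dots,\hat\theta_k)$. Telescoping gives
$$\hat p-h^k=\sum_{i=1}^kT_x(\hat\theta_1,\dots,\hat\theta_{i-1},\xi_i,\theta,\dots,\theta).$$
By (1), the $i$-th term equals
$$\frac{k^k}{k!}\,h^{k-i}\prod_{l<i}h_x(\hat\theta_l)\cdot z^\top\xi_i$$
for a vector $z\in\mathcal B_x$ determined by $\theta$ and the earlier estimates. For $i=k$ in Algorithm 1, we take $z=z_x$. In every case $z$ belongs to the set used in the $i$-th design, so part 1 of Lemma 1 applies conditionally on the earlier estimates. We also apply it to each $a_x^\top\xi_1$.

The total failure probability is at most $(k-1+2K(k+1))e^{-\iota}\le\delta$. Outside this event, $|a_x^\top\xi_1|\le\varepsilon/2$ for every $x$, and
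$$
\begin{aligned}
|\hat p-h^k|&\le C\sqrt{\frac\iota N}\,h(h+E)^{k-2}+C\sqrt{\frac\iota{N'}}\,(h+E)^{k-1}\\
&\le C\Big(\sqrt{\frac\iota N}\,h^{k-1}+\sqrt{\frac\iota N}\,E^{k-2}h+\sqrt{\frac\iota{N'}}\,E^{k-1}\Big).
\end{aligned}
$$

Put $e=\varepsilon/2$. For any prescribed $c>0$, a sufficiently large constant in (2) ensures
$$\sqrt{\iota/N}\le ce,\qquad\sqrt{\iota/N}\,E^{k-2}\le ce^{k-1},\qquad\sqrt{\iota/N'}\,E^{k-1}\le ce^k .$$
If $\iota\le d$, these follow from the three terms of (2), respectively. If $\iota>d$, all three follow from the first term.

Since $e^{k-1}h\le\max\{eh^{k-1},e^k\}$, we obtain
$$|\hat p-h^k|\le\max\{eh^{k-1},e^k\}.$$
Let $\hat h=\max\{\hat p,0\}^{1/k}$. Then
$$|\hat p-h^k|\ge|\hat h^k-h^k|\ge\max\{|\hat h-h|\,h^{k-1},\ |\hat h-h|^k\}.$$
The function $s\mapsto\max\{sh^{k-1},s^k\}$ is strictly increasing on $[0,\infty)$, so $|\hat h-h|\le e$. Therefore $|\hat V_x-V_x|\le\varepsilon$. ∎

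## D Proof of Corollary 2

By Theorem 3 and $\sum_t\delta/(2t^2)\le\delta$, with probability at least $1-\delta$ the estimates in every phase $t$ are accurate to $2^{-t}$.

On this event the best arm is never discarded. Every arm with $\Delta_x>2^{2-t}$ is discarded by the end of phase $t$. So at most $K_t$ arms enter phase $t$. Since $2^{2-\bar t}<\Delta_{\min}$, the procedure stops by the end of phase $\bar t$. Summing the bound of Theorem 3 over the phases proves the claim. ∎
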